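# Unstable Branches of Annealing Paths: The Exact Cost of Crossing a First-Order Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Annealed importance sampling (AIS) moves samples along a path of densities, each of which minimizes an expected divergence to the two endpoints. At a first-order phase transition this minimizer jumps, and AIS is expected to need exponentially many samples. We show that non-monotone schedules can avoid this cost, and we determine what the best schedule achieves. For densities $e^{-nV}$ in fixed dimension with Langevin transitions, the answer depends on all critical points of the variational problem, including the unstable ones. Suppose a regular curve of critical points joins the endpoints. Then the least error in $\log Z$ attainable with $N$ chains of polynomial duration is $(1+o(1))\,\ell^2n/\log N$ for $\log n\ll\log N\ll n/\log n$, where $\ell$ is an explicit length of the unstable part of the curve. For an S-shaped curve we obtain the sharp law for every $N$. One chain has optimal error $(2+o(1))\ell^2n/\log n$, and $\exp((2+o(1))\ell^2n/\log n)$ chains are necessary and sufficient for a consistent estimate. If the critical set does not connect the endpoints, every schedule along every $q$-path has exponential cost.

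**Keywords** annealing paths · annealed importance sampling · first-order phase transitions · Bregman Information · $q$-paths · optimal protocols

## 1 Introduction

Annealed importance sampling [1], known in physics through Jarzynski's equality [2], estimates the ratio $Z_1/Z_0$ of the normalizing constants of a target $\tilde\pi_1$ and a tractable density $\tilde\pi_0$. It runs $N$ independent Markov chains and averages their importance weights. The invariant density of the chains moves along an *annealing path* $\tilde\pi_\beta$ according to a *schedule* $t\mapsto\beta_t$. The usual choices are the geometric path and the $q$-paths of Masrani et al. [3],

$$\tilde\pi_\beta=\tilde\pi_0^{1-\beta}\tilde\pi_1^{\beta},\qquad \tilde\pi^{(q)}_\beta=\big((1-\beta)\tilde\pi_0^{1-q}+\beta\tilde\pi_1^{1-q}\big)^{1/(1-q)}. \tag{1}$$

These paths have variational representations. The geometric path solves [4]

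$$\pi_\beta=\arg\min_r\ (1-\beta)D_{\rm KL}[r:\pi_0]+\beta D_{\rm KL}[r:\pi_1]. \tag{2}$$

Brekelmans and Nielsen [5] show that every quasi-arithmetic path solves an analogous problem, whose value is a Bregman Information. They leave open how the path and schedule should be chosen for a given sampling problem.

That choice matters most at a first-order phase transition, where the minimizer in (2) moves abruptly from one mode to another. Such transitions make tempering algorithms exponentially slow [6, 7], and geometric tempering of Langevin dynamics can be exponentially slow as well [8]. General guarantees for annealing are stated in terms of the Wasserstein action of the path [9, 10], which can be exponentially large in this situation [9].

Our main result, Thm. 1, finds the optimal performance of AIS across such a transition. The two modes are often joined by a branch of *unstable* critical points of (2). A schedule that runs backward along this branch carries chains from one mode to the other without hysteresis. For an S-shaped branch, the best possible error in $\log(Z_1/Z_0)$ obeys

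$$\big(\text{error}+\tfrac12\log n\big)\big(\log N+\tfrac12\log n\big)\sim\ell^2n, \tag{3}$$

up to the value of $N$ at which the error vanishes. Here $n$ is the system size and $\ell$ is a length of the unstable branch. Every monotone schedule, by contrast, has error of order $n$ even with exponentially many chains (Thm. 2). In Sec. 4 we show that the critical set is the same for all $q$-paths, and compute how $\ell$ depends on $q$.

The closest earlier work is that of Zhong and DeWeese [11]. They found numerically that work-minimizing protocols for a tilted double well can be non-monotone, and later related this to optimal transport [12]. Scaling laws for the work when a first-order transition is crossed at a finite rate appear in [13]. We know of no earlier subexponential bound for geometric AIS across such a transition, and of no sharp lower bound over non-monotone schedules.

Several ingredients of our proofs are classical. Trajectories that follow a repelling branch are the canards of [14], and slow steering along a curve of equilibria is used in control theory [15]. The logarithmic time for noise to leave an unstable point is due to Kifer [16]. Lemma B.3 adapts the volume lemma of Bowen and Ruelle [17], and Lemma A.1 is a truncation argument in the style of Chatterjee and Diaconis [18].

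*Notation.* Limits are taken as $n\to\infty$. Constants $c,C>0$ do not depend on $n$ or on the schedule. We write $O_R(\cdot)$ and $o_R(\cdot)$ for orders in probability under a law $R$.

## 2 Annealing Paths in the Concentration Limit

We first define the estimator, and then the geometric objects which control it.

### 2.1 Schedules and Estimators

Let $\mathbb T^d$ be a flat torus, and let $(\beta,x)\mapsto V_\beta(x)$ be smooth on $[0,1]\times\mathbb T^d$. Set $\tilde\pi_\beta=e^{-nV_\beta}$. We assume throughout that $V_0$ and $V_1$ have unique global minimizers $x_0$ and $x_1$, with positive definite Hessians.

The geometric path corresponds to $V_\beta=(1-\beta)V_0+\beta V_1$. The $q$-path with $q=1+\kappa/n$ corresponds to

$$V_\beta^{(\kappa)}=\kappa^{-1}\log\big((1-\beta)e^{\kappa V_0}+\beta e^{\kappa V_1}\big). \tag{4}$$

A *schedule* of integer duration $T$ is a deterministic, piecewise $C^1$ function $\beta:[0,T]\to[0,1]$ with $\beta_0=0$ and $\beta_T=1$. It may have finitely many jumps, may depend on $n$, and need not be monotone. Each chain follows

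$$dX_t=-\nabla V_{\beta_t}(X_t)\,dt+\sqrt{2/n}\,dB_t,\qquad X_0\sim\pi_0. \tag{5}$$

One can read $n$ as an inverse temperature, a number of observations, or a number of particles. In the last reading, (5) is the equation of the mean $\bar z$ under Langevin dynamics for the energy $nV_\beta(\bar z)+\frac12\sum_{i\le n}|z_i-\bar z|^2$.

A chain receives the weight $e^{-n\mathcal W(X)}$, where

$$\mathcal W(X)=\int_0^T\partial_\beta V_{\beta_t}(X_t)\,\dot\beta_t\,dt+\sum_{\text{jumps}}\big(V_{\beta_{t+}}-V_{\beta_{t-}}\big)(X_t).$$

Piecewise constant schedules give the algorithm of [1] with Langevin transition kernels. We write $\hat r$ for the average of $N$ independent weights, divided by the true value $Z_1/Z_0$. Since $\mathbb E\hat r=1$, large overestimates are rare, and the error to be controlled is $-\log\hat r$.

### 2.2 Critical Points of the Variational Representation

Evaluate the objective in (2) on a Gaussian with mean $x$ and covariance $I/n$, and divide by $n$. The limit is $V_\beta(x)$, up to a term independent of $x$. The annealing path concentrates on the global minimizers of this function. We keep all of its critical points:

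$$\Gamma=\{x:\nabla V_\beta(x)=0\text{ for some }\beta\in[0,1]\}.$$

The endpoints are *separated* if $x_0$ and $x_1$ lie in different connected components of $\Gamma$.

**Definition 1 (Regular branch).** A regular branch is a smooth curve $(b,\gamma):[0,1]\to[0,1]\times\mathbb T^d$ from $(0,x_0)$ to $(1,x_1)$ with the following properties.

1. The curve $\gamma$ is an embedding, and $0<b<1$ on $(0,1)$.
2. For $x$ in a neighborhood of $\gamma$, the solutions of $\nabla V_\beta(x)=0$ are exactly the points $(b(s),\gamma(s))$.
3. Let $H(s)=\nabla^2V_{b(s)}(\gamma(s))$ and $f(s)=\partial_\beta\nabla V_{b(s)}(\gamma(s))$. The matrix $[H(s)\ f(s)]$ has rank $d$ for all $s$, and $H(s)$ is singular for only finitely many $s$.

The singular points cut the branch into arcs. On each arc the *index*, the number of negative eigenvalues of $H$, is constant. An arc of positive index is *unstable*. Let $\nu$ be the sum of the indices of all arcs. The usual S-shaped curve of a first-order transition has $\nu=1$.

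Let $\lambda(s)$ be the sum of the absolute values of the negative eigenvalues of $H(s)$. The *unstable length* of the branch is

$$\ell=\int_0^1\sqrt{\lambda(s)}\;|\gamma'(s)|\,ds. \tag{6}$$

Differentiating along the branch gives $H\gamma'+fb'=0$. The tangent $(b',\gamma')$ is therefore a nonvanishing multiple of $(\det H,-\operatorname{adj}(H)f)$. The multiple is positive at $s=0$, so

$$\operatorname{sign}b'(s)=\operatorname{sign}\det H(s). \tag{7}$$

The kernel of $H$ has dimension at most one, so the first unstable arc has index one. Thus $b$ decreases somewhere whenever $\ell>0$.

## 3 Main Result

**Theorem 1 (Optimal Error of AIS).** *Suppose the endpoints are joined by a regular branch with $\ell>0$. Let $N=N_n\ge1$ and $E=E_n\ge0$.*

*(i) Suppose that*

$$\liminf\ \tfrac1n\big(\log N+\tfrac12\log n\big)\big(E+\tfrac12\log n\big)>\ell^2.$$

*Then there are $C^1$ schedules of duration $O(\sqrt n)$ such that $\Pr[\hat r\ge(1-\delta)e^{-E}]\to1$ for every $\delta>0$.*

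*(ii) Suppose that*

$$\limsup\ \tfrac1n\big(\log N+\tfrac\nu2\log n\big)\big(E+\tfrac\nu2\log n\big)<\ell^2.$$

*Then $e^E\hat r\to0$ in probability for every sequence of schedules with $\log T=o(\sqrt n)$.*

See App. B and C for the proof. For $E=0$, part (i) gives $\hat r\to1$ in probability, because $\mathbb E\hat r=1$. For $N=1$, the schedule we construct has duration $O(\log n)$. Table 1 lists some consequences.

| Number of chains | Optimal error in $\log(Z_1/Z_0)$ | Sharp for |
|---|---|---|
| $N=1$ | $(2+o(1))\,\ell^2n/\log n$ | $\nu=1$ |
| $N=n^c$ | $(1+o(1))\,\ell^2n/((c+\frac12)\log n)$ | $\nu=1$ |
| $\log n\ll\log N\ll n/\log n$ | $(1+o(1))\,\ell^2n/\log N$ | all $\nu$ |
| $\log N\sim 2\ell^2n/\log n$ | threshold for error $o(1)$ | $\nu=1$ |

**Table 1.** Consequences of Thm. 1. For $\nu>1$, the remaining constants are determined within a factor $\nu$.

The following heuristic explains (3). A chain carried along the branch with velocity $\dot x$ loses $n\int|\dot x|^2dt$ in log-weight. Noise of size $n^{-1/2}$ is amplified on the unstable arc, so a chain stays on it with probability about $\min(1,\sqrt n\,e^{-\int\lambda\,dt})$. With $N$ chains we can therefore afford $\int\lambda\,dt\approx\log N+\frac12\log n$. By Cauchy–Schwarz, the least possible product of the two integrals is $\ell^2$.

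The next result gives the behavior against which Thm. 1 should be compared.

**Theorem 2 (Monotone, Separated and Stable Cases).**

*(i) Suppose either that the endpoints are separated, or that they are joined by a regular branch with $\ell>0$ and the schedule is nondecreasing. Then there is $c>0$ such that $\Pr[\hat r\ge e^{-cn}]\to0$ whenever $N,T\le e^{cn}$.*

*(ii) Suppose the endpoints are joined by a regular branch on which $H$ is positive definite. Then the schedule $\beta_t=b(t/n)$ gives $\hat r\to1$ in probability for any $N\to\infty$.*

For the geometric path, Thms. 1 and 2 cover generic endpoints. Generically, $V_0$ and $V_1$ are Morse functions with no common critical point. Apply the transversality theorem to perturbations that add the same function to both. It shows that generically the critical pairs form a compact one-dimensional manifold on which $[H\ f]$ has full rank and $\det H$ has only simple zeros. This manifold embeds in $\mathbb T^d$, because $\nabla V_\beta(x)$ is affine in $\beta$ and never vanishes for all $\beta$. So generic endpoints are separated, or joined by a regular branch with $\ell>0$, or joined by a regular branch on which $H$ is positive definite.

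The length $\ell$ also has a variational representation of its own. Let $P$ be the law of the trajectory (5). Let $Q$ be the law of the chain started from $\pi_1$ and run with the reversed schedule, read backward in time.

**Corollary 1 (Bregman Information of Trajectories).** *Under the hypotheses of Thm. 1, for each $\alpha\in(0,1)$,*

$$\inf_{\text{schedules},\ T\le n}\ \min_R\ \Big\{(1-\alpha)D_{\rm KL}[R:P]+\alpha D_{\rm KL}[R:Q]\Big\}=\Big(2\ell\sqrt{\alpha(1-\alpha)}+o(1)\Big)\sqrt n.$$

## 4 Annealing Paths and the Choice of Representation

We now use these results to compare $q$-paths. The scaling $q=1+\kappa/n$ reflects the finding in [3] that useful values of $q$ lie close to one.

### 4.1 $q$-Paths from a Critical Point Perspective

Put $U=V_1-V_0$. Differentiating (4) gives

$$\nabla V^{(\kappa)}_\beta=(1-w)\nabla V_0+w\nabla V_1,\qquad \operatorname{logit}w=\operatorname{logit}\beta+\kappa U. \tag{8}$$

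**Proposition 1 (Role of the Representation).**

*(i) The set $\Gamma$ does not depend on $\kappa$. If the endpoints are separated, Thm. 2(i) holds uniformly over all $q\in\mathbb R$.*

*(ii) Let $(b,\gamma)$ be a regular branch of the geometric path. The Hessian of (4) along $\gamma$ is*

$$H_\kappa=H_0+\kappa\,b(1-b)\,\nabla U\nabla U^\top. \tag{9}$$

*Hence $\ell(\kappa)$ is nonincreasing in $\kappa$. The branch remains regular whenever $H_\kappa$ is singular at finitely many points. It is positive definite throughout if and only if $b'>\kappa\,b(1-b)(U\circ\gamma)'$ everywhere.*

Thus the representation can shorten the unstable length, but it cannot connect separated endpoints. The idea of unfolding an S-shaped curve by curving the ensemble is well known in physics [19, 20].

In the examples, the potentials are modified far from the branch to make them periodic, keeping their global minimizers.

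**Example 1 (Tilted Double Well).** Let $V_\beta(x)=x^4/4-x^2/2+(1-2\beta)x$, the model studied numerically in [11]. The branch is $b=(1+x^3-x)/2$, with $\nu=1$ and

$$\ell=\int_{-1/\sqrt3}^{1/\sqrt3}\sqrt{1-3x^2}\,dx=\frac{\pi}{2\sqrt3}.$$

The optimal error of one chain, which is its dissipated work, is therefore

$$\Big(\frac{\pi^2}{6}+o(1)\Big)\frac{n}{\log n}.$$

For $q$-paths, (9) reads $H_\kappa=3x^2-1+\kappa\big(1-(x^3-x)^2\big)$. For $0\le\kappa<1$ there is one unstable arc, and (3) holds with $\ell=\int(-H_\kappa)_+^{1/2}dx$. For $\kappa>1$ the branch is positive definite, since $H_1\ge2x^2$ on it and $H_\kappa(0)=\kappa-1$. So the cost of a consistent estimate drops from $\exp(\Theta(n/\log n))$ chains to a polynomial as $q$ passes $1+1/n$.

**Example 2 (A Transition That No $\kappa$ Removes).** Let

$$V_\beta(x,y)=x^4/4-x^2/2-xy+y^2/2+2(1-2\beta)y.$$

The branch is $y=x^3-x$, $b=\frac12+\frac14(x^3-2x)$, with $\det H_0=3x^2-2$ and $\nu=1$. The vector $\nabla U$ points in the $y$ direction. The $xx$ entry of $H_\kappa$ at the origin is therefore $-1$ for every $\kappa$. Monotone schedules have error of order $n$ for every fixed $\kappa$, while one geometric chain with a non-monotone schedule has error $O(n/\log n)$.

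**Example 3 (Imaginary Fisher Length).** The geometric path is an exponential family with natural parameter $\beta$. Its mean parameter, divided by $n$, is asymptotically $\eta=-U$ at the minimizer, and its Fisher metric is $n\,d\beta\,d\eta$. Continue $\eta=-U\circ\gamma$ along the whole branch. For $d=1$, the identity $H\gamma'+fb'=0$ gives $b'\eta'=H\gamma'^2$. Hence

$$\ell=\int_{\text{unstable arcs}}\sqrt{-d\beta\,d\eta}.$$

The Fisher length of the unstable arcs is imaginary, and its squared modulus is the right side of (3).

### 4.2 General State Spaces

A weaker comparison between representations holds with no assumption on the dimension.

Consider a finite state space with a $\pi_0$-reversible proposal kernel. Assume that $\log(\tilde\pi_0/\tilde\pi_1)$ takes values in an interval of length $n\ge2$ and changes by at most one under each proposal. At each step, accept the proposal by Barker's rule for the current density.

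**Proposition 2 (Simulation by the Geometric Path).** *Let $0<|q-1|\le1$. Suppose AIS along the $q$-path, with $T$ steps and $N$ chains, has $\Pr[\hat r\ge e^{-E}]\ge\frac12$. Then AIS along the geometric path, with some $T$-step schedule and at most $Ne^\Delta$ chains, has $\Pr[\hat r\ge e^{-E-\Delta}]\ge\frac12$, where*

$$\Delta=O\big(T|q-1|^{1/2}+\log n\big).$$

In particular, $\Delta=o(n)$ when $|q-1|=O(1/n)$ and $T=o(n^{3/2})$.

## 5 Conclusion and Discussion

The minimizers in the variational representation define an annealing path, but the optimal cost of AIS depends on the whole critical set. Its connectivity decides whether the cost is exponential. Its unstable length sets the exchange rate between accuracy and the number of chains.

The sharp results concern exact Langevin dynamics in fixed dimension. Our schedules are built from the branch, so they establish the limit of what tuning can achieve and do not give a black-box method. We have not determined the constant at polynomial $N$ when $\nu>1$. It would also be interesting to learn the schedule from pilot runs, to treat resampling, and to prove (3) for spin systems with Glauber dynamics.

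---

**Summary of Appendix.** App. A reduces the error of AIS to the overlap of $P$ and $Q$. App. B proves the lower bounds, Thm. 1(ii) and Thm. 2(i). App. C constructs the schedules for Thm. 1(i) and proves Thm. 2(ii). App. D proves Cor. 1 and the two propositions.

## A Forward and Reverse Trajectories

We lift trajectories continuously to $\mathbb R^d$. Write $L=\frac12\log n$ and $g_t=\nabla V_{\beta_t}(X_t)$. The Crooks identity [21] states that

$$\log\frac{dP}{dQ}=n\mathcal W(X)+\log\frac{Z_1}{Z_0}. \tag{10}$$

So $\hat r$ is the average of $N$ independent copies of $dQ/dP$ under $P$. Reversing time and replacing $\beta$ by $1-\beta$ exchanges $P$ and $Q$, and preserves our hypotheses.

As in the forward–backward decomposition of [22], define

$$B_t=\sqrt{\tfrac n2}\Big(X_t-X_0+\int_0^tg\Big),\qquad \bar B_t=\sqrt{\tfrac n2}\Big(X_t-X_0-\int_0^tg\Big).$$

Under $P$, the process $B$ is the driving Brownian motion. Under $Q$, the process $t\mapsto\bar B_{T-t}-\bar B_T$ is the Brownian motion driving the reversed chain. On every trajectory,

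$$B_t+\bar B_t=\sqrt{2n}\,(X_t-X_0). \tag{11}$$

For $a_0,a_1\ge0$, let $\mu=\min(e^{a_0}P,e^{a_1}Q)$, with total mass $\|\mu\|$.

**Lemma A.1.**

*(i) If $a_0=\log N$ and $0<\delta\le1$, then $\Pr[e^{a_1}\hat r\ge\delta]\le\|\mu\|/\delta$.*

*(ii) Let $R\ll P$ be a probability measure, and let $G=\{dR/dP\le e^{a_0},\ dR/dQ\le e^{a_1}\}$. Then $e^{a_1}\hat r$ is bounded below by a random variable with mean $R(G)$ and variance at most $(e^{a_0}-R(G))/N$.*

*Proof.* (i) Let $F=\{N\le e^{a_1}dQ/dP\}$, so that $\|\mu\|=NP(F)+e^{a_1}Q(F^c)$. Some chain lies in $F$ with probability at most $NP(F)$. The contribution to $e^{a_1}\hat r$ of the chains outside $F$ has mean $e^{a_1}Q(F^c)$. Apply Markov's inequality.

(ii) We have $e^{a_1}dQ/dP\ge1_G\,dR/dP$. The right side has $P$-mean $R(G)$ and is at most $e^{a_0}$. ∎

## B Proof of the Lower Bounds

### B.1 Trajectories Must Follow the Critical Set

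A *window* is an interval $[j,j+1]\subset[0,T]$ with $j$ an integer. A trajectory is *$\delta$-slow* if $X_0$ and $X_T$ are within $\delta$ of $x_0$ and $x_1$, and on every window

$$\sup_{j\le t\le j+1}|X_t-X_j|\le\delta,\qquad\int_j^{j+1}|g_t|^2dt\le\delta^2.$$

**Lemma B.1.** *For each $\delta>0$ there are $c,C$ such that $\mu(\text{not }\delta\text{-slow})\le CTe^{(a_0+a_1)/2-cn}$.*

*Proof.* We have $\mu\le e^{(a_0+a_1)/2}\sqrt{PQ}$. By Cauchy–Schwarz and the concentration of $\pi_0$ and $\pi_1$, the endpoint conditions fail on a set of $\sqrt{PQ}$-measure at most $Ce^{-cn}$.

Let $\mathbb W$ be the path measure of Brownian motion with generator $\Delta/n$, started from Lebesgue measure. Write the Girsanov densities of $P$ and $Q$ with respect to $\mathbb W$. The backward and forward Itô integrals of $g$ differ by $\frac2n\int\Delta V_{\beta_t}dt$, so

$$d\sqrt{PQ}=\sqrt{\pi_0(X_0)\pi_1(X_T)}\,\exp\Big(-\int_0^T\big(\tfrac n4|g_t|^2-\tfrac12\Delta V_{\beta_t}(X_t)\big)dt\Big)\,d\mathbb W.$$

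The operator $-\frac1n\Delta+\frac n4|\nabla V_\beta|^2-\frac12\Delta V_\beta$ has quadratic form $\frac1n\int|\nabla\varphi+\frac n2\varphi\nabla V_\beta|^2\ge0$. The Feynman–Kac operator of each window is therefore a contraction on $L^2(dx)$. The functions $\sqrt{\pi_0}$ and $\sqrt{\pi_1}$ are unit vectors. So the measure of a violation on one window is at most the norm of that window's operator with the indicator of the violation inserted.

If the gradient condition is violated, this operator is dominated by $e^{C-n\delta^2/4}$ times the heat operator. If the oscillation condition is violated, it is dominated by convolution with a measure of mass $Ce^{-cn}$. Summing over windows proves the lemma. ∎

Given a regular branch, let $\sigma(x)$ be the least $s$ for which $\gamma(s)$ is nearest to $x$. Put $\sigma_j=\sigma(X_j)$. A trajectory *$\omega$-tracks* on $[j,j+1]$ if $|\sigma_{j+1}-\sigma_j|\le\omega$ and, for $i\in\{j,j+1\}$,

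$$\sup_{j\le t\le j+1}\operatorname{dist}(X_t,\gamma(\sigma_i))\le\omega,\qquad\int_j^{j+1}|\beta_t-b(\sigma_i)|\,dt\le\omega.$$

**Lemma B.2.** *For each $\omega>0$ there is $\delta>0$ such that every $\delta$-slow trajectory $\omega$-tracks on all windows, with $\sigma_0\le\omega$ and $\sigma_T\ge1-\omega$.*

*Proof.* Fix a compact neighborhood $\mathcal N$ of $\gamma$ as in Def. 1. Suppose $x\in\mathcal N$ and $|\nabla V_\beta(x)|$ is small. By compactness and injectivity of $\gamma$, the pair $(\beta,x)$ is then close to $(b(\sigma(x)),\gamma(\sigma(x)))$.

On a window of a slow trajectory, $|\nabla V_{\beta_t}(X_i)|\le\sqrt\delta+C\delta$ for $i\in\{j,j+1\}$, outside a set of times of measure at most $\delta$. So if $X_j\in\mathcal N$, then $X_j$ is close to $\gamma$, hence $X_{j+1}\in\mathcal N$, and the tracking conditions hold. Induct on $j$, starting near $x_0$. ∎

*Proof of Thm. 2(i).* By Lemmas A.1(i) and B.1, it suffices to show that no $\delta$-slow trajectory exists for some fixed $\delta$.

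If the endpoints are separated, $\Gamma$ splits into two disjoint compact sets containing $x_0$ and $x_1$. On a slow trajectory, every $X_j$ is close to $\Gamma$ and to $X_{j+1}$. This is impossible for small $\delta$.

If $\ell>0$, then (7) gives $0<s'<s''<1$ with $b(s')>b(s'')$. By Lemma B.2, $\sigma_j$ passes near $s'$ and later near $s''$. The average of $\beta_t$ is then smaller on the later window, which is impossible for a nondecreasing schedule. ∎

### B.2 The Cost of Remaining on an Unstable Arc

Let $\mathcal F_u$ denote the history of the trajectory up to time $u$.

**Lemma B.3.** *Let $J$ be a compact subinterval of an arc of index $k\ge1$, and let $\varepsilon>0$. The following holds for all sufficiently small $\omega$. For integers $u<v$ and $A>0$, let $F$ be the event that*

- *the trajectory $\omega$-tracks on every window in $[u,v]$,*
- *$\sigma_j\in J$ for $u\le j\le v$, and*
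- *$\sum_{u<j<v}\lambda(\sigma_j)\ge A$.*

*Then*

$$P\big(F\mid\mathcal F_u,\ (B_t-B_{u+1})_{t\ge u+1}\big)\le Cn^{k/2}e^{-(1-\varepsilon)A}.$$

*Proof.* In this proof, $o(1)$ tends to zero with $\omega$, uniformly in everything else. Let $\Pi(s)$ be the orthogonal projection onto the negative eigenspaces of $H(s)$.

Put $\xi=\Pi(\sigma_u)(B_{u+1}-B_u)$. Given $\mathcal F_u$, this is a standard $k$-dimensional Gaussian, independent of the process $B_t-B_u-\min(t-u,1)\xi$, $t\ge u$. Condition on that process as well. Let $\Xi$ be the set of values of $\xi$ for which $F$ occurs. It suffices to bound the volume of $\Xi$.

Fix one element of $\Xi$, with parameters $\sigma_j$, and write $H_j=H(\sigma_j)$ and $\Pi_j=\Pi(\sigma_j)$. All trajectories from $\Xi$ track the same schedule, and $b$ is strictly monotone on $J$ by (7). So all of them are within $o(1)$ of $\gamma(\sigma_j)$ on window $j$. Their lifts agree at time $u$, so the lifts also remain $o(1)$-close.

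The difference $Y$ of the trajectories from $\xi,\xi'\in\Xi$ solves

$$\dot Y=-\bar H_tY+\sqrt{2/n}\,(\xi-\xi')1_{t<u+1},\qquad Y_u=0.$$

Here $\bar H_t$ is an averaged Hessian, and $\int_j^{j+1}\|\bar H_t-H_j\|dt=o(1)$. Consequently, for $u<j<v$,

$$Y_{u+1}=\sqrt{\tfrac2n}\Big(\int_0^1e^{-tH_u}dt+o(1)\Big)(\xi-\xi'),\qquad Y_{j+1}=\big(e^{-H_j}+o(1)\big)Y_j.$$

The first relation gives $|\Pi_{u+1}Y_{u+1}|\ge n^{-1/2}|\xi-\xi'|$. It also gives the cone condition $|(I-\Pi_j)Y_j|\le|\Pi_jY_j|$ at $j=u+1$. The eigenvalues of $H$ are bounded away from zero on $J$, so the second relation preserves this cone. Inside the cone it gives

$$|\Pi_jY_j|\le(1+o(1))\,\big|e^{H_{j+1}}\Pi_{j+1}Y_{j+1}\big|.$$

Thus $\Xi_j=\{\Pi_jX_j(\xi):\xi\in\Xi\}$ is a $(1+o(1))$-Lipschitz image of $e^{H_{j+1}}\Xi_{j+1}$. On the range of $\Pi_{j+1}$, the map $e^{H_{j+1}}$ has determinant $e^{-\lambda(\sigma_{j+1})}$. Since $\min_J\lambda>0$, for small $\omega$ we obtain

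$$\operatorname{vol}_k\Xi_j\le e^{-(1-\varepsilon)\lambda(\sigma_j)}\operatorname{vol}_k\Xi_{j+1}.$$

Finally, $\Xi_v$ has diameter at most one, and $\Xi$ is a $\sqrt n$-Lipschitz image of $\Xi_{u+1}$. ∎

### B.3 Proof of Theorem 1(ii)

By Lemma A.1(i), it suffices to prove the following.

**Proposition B.4.** *Let $m_i=a_i+\nu L$. If $\limsup m_0m_1/n<\ell^2$ and $\log T=o(\sqrt n)$, then $\|\mu\|\to0$.*

*Proof.* By symmetry, assume $a_0\le a_1$. Increase $a_1$ until $m_0m_1=\theta\ell^2n$ for a fixed $\theta<1$. Then

$$m_0\to\infty,\qquad c\sqrt n\le m_1=o(n),\qquad\log T=o(m_1).$$

Choose $\varepsilon\in(0,\frac12)$ with $(1+\varepsilon)^2\theta\le(1-\varepsilon)^3$.

In each of the $p$ unstable arcs, choose points $r^-<r^0<r^+$, and divide $[r^0,r^+]$ into finitely many intervals $I$, called cells. Put $\lambda_I=\min_I\lambda$ and $c_I=\int_I\gamma'$. By (6), these choices can be made so that

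$$\sum_I\sqrt{\lambda_I}\,|c_I|>(1-\varepsilon)\ell. \tag{12}$$

In each arc, take a compact interval $J$ containing $[r^-,r^+]$ in its interior. Take $\omega$ small in terms of all these choices. By Lemmas B.1 and B.2, we may discard the trajectories that do not $\omega$-track throughout from $\sigma_0\le\omega$ to $\sigma_T\ge1-\omega$.

The first *attempt* on an arc starts at the first integer time with $\sigma_j\ge r^0$. It ends when $\sigma_j$ next leaves $(r^-,r^+)$, and it *succeeds* if it leaves upward. After a failure, a new attempt starts when next $\sigma_j\ge r^0$. The starting times are stopping times. Every remaining trajectory has a successful attempt on each arc, and these occupy disjoint time intervals, in the order of the arcs.

**Step 1: attempts are short.** Let $C_0=5/\min\lambda$, with the minimum taken over all the intervals $J$. Fix an integer $M$. By Lemma B.3, the remaining trajectories on which one of the first $M$ attempts on some arc lasts longer than $C_0m_0$ have $P$-probability at most $CMn^{\nu/2}e^{-2m_0}$. Their $\mu$-measure is at most $CMe^{-m_0}\to0$, and we discard them.

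**Step 2: there are few attempts.** A failed attempt displaces $X$ by at least a constant. By (11), either $B$ or $\bar B$ then has an increment of size at least $c\sqrt n$.

If the first $M$ attempts on an arc fail, one of these two processes has such increments on $M/2$ disjoint integer intervals, each of length at most $C_0m_0$. For a Brownian motion this has probability at most

$$\big(CT^2e^{-cn/m_0}\big)^{M/2}\le e^{-c'Mm_1}.$$

Fix $M>2/c'$. Since $a_0\le a_1\le m_1$, this event has $\mu$-measure $o(1)$, and we discard it.

**Step 3: the successful attempts.** Let $[u,v]$ be the successful attempt on the arc containing the cell $I=[r,r']$. Let $t_I^++1$ be the first integer time in it with $\sigma_j\ge r'$. Let $t_I^--1$ be the last earlier integer time in it with $\sigma_j\le r+\omega$.

The intervals $[t_I^-,t_I^+]$ are disjoint and lie in $[u+1,v-1]$. On each of them $\sigma_j\in I$, and $X_{t_I^+}-X_{t_I^-}=c_I+O(\omega)$.

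The *pattern* of a trajectory records the durations of its $p$ successful attempts, and the positions of all the $t_I^\pm$ relative to the starts of those attempts. There are at most $m_0^C$ patterns. Fix one, and let $\mathcal D$ be the set of remaining trajectories having it. For a process $\Phi$, define

$$A=\sum_I\lambda_I(t_I^+-t_I^-),\qquad\Lambda(\Phi)=A^{-1/2}\sum_I\sqrt{\lambda_I}\,\frac{c_I}{|c_I|}\cdot\big(\Phi_{t_I^+}-\Phi_{t_I^-}\big).$$

By (11) and (12), on $\mathcal D$ we have

$$\Lambda(B)+\Lambda(\bar B)\ge S:=(1-\varepsilon)\ell\sqrt{2n/A}.$$

Put $A'=(1-\varepsilon)A$ and $\zeta_i=\sqrt{2((1+\varepsilon)m_i-A')_+}$. If both $\zeta_i$ are positive, Cauchy–Schwarz gives

$$\tfrac12A'(\zeta_0+\zeta_1)^2\le\big(\tfrac12\zeta_0^2+A'\big)\big(A'+\tfrac12\zeta_1^2\big)=(1+\varepsilon)^2\theta\ell^2n\le\tfrac12A'S^2,$$

so $\zeta_0+\zeta_1\le S$. In all cases, therefore, the following holds on $\mathcal D$:

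$$1\le e^{\zeta_0\Lambda(B)-\zeta_0^2}+e^{\zeta_1\Lambda(\bar B)-\zeta_1^2}. \tag{13}$$

Let $A_i$ and $\Lambda_i$ be the parts of $A$ and $\Lambda$ that come from arc $i$, and let $k_i$ be its index. For a proposed starting time $u$, let $F_i(u)$ be the event of Lemma B.3 with threshold $A_i$ and the duration given by the pattern.

With this starting time, $\Lambda_i(B)$ is a centered Gaussian of variance $A_i/A$. It depends only on increments of $B$ after time $u+1$. Lemma B.3 therefore gives

$$\mathbb E_P\big[1_{F_i(u)}e^{\zeta_0\Lambda_i(B)}\mid\mathcal F_u\big]\le Cn^{k_i/2}\exp\Big(-(1-\varepsilon)A_i+\frac{\zeta_0^2A_i}{2A}\Big). \tag{14}$$

The event that $u$ starts one of the first $M$ attempts on arc $i$ belongs to $\mathcal F_u$. On each trajectory it occurs for at most $M$ values of $u$. Sum over the starting times and apply (14) successively, from the last arc to the first. This gives

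$$e^{a_0}\,\mathbb E_P\big[1_{\mathcal D}\,e^{\zeta_0\Lambda(B)-\zeta_0^2}\big]\le CM^pe^{m_0-A'-\zeta_0^2/2}\le CM^pe^{-\varepsilon m_0}.$$

Under $Q$, apply the time reversal of (14). This is valid because all the intervals $[t_I^-,t_I^+]$ end by time $v-1$. Here we simply sum over all starting times, and obtain

$$e^{a_1}\,\mathbb E_Q\big[1_{\mathcal D}\,e^{\zeta_1\Lambda(\bar B)-\zeta_1^2}\big]\le CT^pe^{-\varepsilon m_1}.$$

By (13), the sum of these two bounds is at least $\mu(\mathcal D)$. Summing over patterns gives at most $Cm_0^C(e^{-\varepsilon m_0}+T^pe^{-\varepsilon m_1})\to0$. ∎

## C Proof of the Upper Bounds

### C.1 An Exact Trajectory near the Branch

Fix $\varepsilon>0$. We reparametrize the branch by a smooth, strictly increasing map so that $\gamma'(0)=0$ and

$$K\bar\lambda\le(1+\varepsilon)\ell^2,\qquad\text{where }K=\int_0^1|\gamma'|^2ds,\quad\bar\lambda=\int_0^1\lambda\,ds. \tag{15}$$

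To do so, take the speed proportional to a smooth positive approximation of $\sqrt\lambda$, and modify it on a short interval at zero. Below, functions of the branch are evaluated at $s=t/T$.

**Lemma C.1.** *For large $T$ and any $\alpha\in[0,\frac12]$, there are a $C^1$ schedule and a curve $\bar x$ with $\bar x_0=x_0$ such that*

$$\dot{\bar x}=-\nabla V_{\beta_t}(\bar x)+2\alpha\gamma'/T. \tag{16}$$

*They satisfy $\dot{\bar x}=\gamma'/T+O(T^{-2})$ and $|\bar x-\gamma|+|\beta-b|+|\dot\beta|=O(1/T)$, uniformly in $t$ and $\alpha$.*

*Proof.* We first solve the linear equation

$$\dot z+Hz+fv=r \tag{17}$$

for continuous $r$ on $[0,T]$. We want $(z,v)$ to be linear in $r$ and to have $C^1$ norm at most $C\|r\|_\infty$, uniformly in $T$. We also want $z_0=0$, and $v=0$ for $s$ in fixed neighborhoods of $0$ and $1$.

Freeze $s=s_*$. If $H(s_*)$ is invertible, put $h=0$. Otherwise its kernel is spanned by a unit vector $e$ with $e\cdot f\ne0$, and we put $h=e/(e\cdot f)$. In both cases $\hat H=H(s_*)+f(s_*)h^\top$ has real nonzero eigenvalues. In the second case they are $1$ and the nonzero eigenvalues of $H(s_*)$.

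Integrate the stable modes of $\dot z+\hat Hz=r$ forward from $0$, and the unstable modes backward from $T$. This gives a solution operator $\mathcal G$ whose supremum norm is at most a constant $C_*$ independent of $T$.

Choose a relatively open interval around $s_*$ on which $\|H+fh^\top-\hat H\|\le1/(8C_*)$. If $s_*$ is interior, keep this interval away from $0$ and $1$. Extract a finite subcover of $[0,1]$ of multiplicity at most two. Take smooth subordinate functions $\chi_i$ with $\sum\chi_i^2=1$, and set

$$z=\sum_i\chi_i\,\mathcal G_i(\chi_ir),\qquad v=\sum_i\chi_i\,h_i\cdot\mathcal G_i(\chi_ir).$$

This solves (17) up to an error of norm at most $(\frac14+C/T)\|r\|_\infty$, which a Neumann series removes. The endpoint conditions hold because $H(0)$ and $H(1)$ are positive definite.

Now choose smooth functions $z^1(s)$ and $v^1(s)$ with $Hz^1+fv^1=-(1-2\alpha)\gamma'$ and with $v^1=0$ near the ends. This is possible by the rank condition, and it gives $z^1(0)=0$. Put

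$$\bar x=\gamma+z^1/T+z,\qquad\beta=b+v^1/T+v.$$

Then (16) becomes (17), with a right side depending on $(z,v)$. On the ball $\|(z,v)\|_\infty\le1/T$, this right side is $O(T^{-2})$ and has Lipschitz constant $O(1/T)$. The contraction principle gives a solution with $C^1$ norm $O(T^{-2})$. Finally, $\beta=b$ near the ends and $0<b<1$ elsewhere, so $\beta$ is a schedule for large $T$. ∎

### C.2 Proof of Theorem 1(i)

**Proposition C.2.** *Let $m_i=a_i+L$. If $\liminf m_0m_1/n>\ell^2$, there are $C^1$ schedules of duration $O(\sqrt n)$ and laws $R\ll P$ such that*

$$R\big(dR/dP\le e^{a_0},\ dR/dQ\le e^{a_1}\big)\to1.$$

To deduce Thm. 1(i), pass to subsequences on which $N$ is bounded or tends to infinity. Take $a_1=E$. Take $a_0=0$ in the first case, and $a_0=(1-\varepsilon)\log N$ with $\varepsilon$ small in the second. In Lemma A.1(ii), the mean then tends to one and the variance to zero.

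*Proof.* It suffices to find such schedules along a further subsequence of every subsequence. By symmetry, assume $a_0\le a_1$. Decreasing $a_0$ or $a_1$ only strengthens the claim. If $a_0=o(L)$, replace it by zero.

We may thus assume that $m_0\le m_1$, that $\vartheta^2m_0m_1=\ell^2n$ for a fixed $\vartheta<1$, and that we are in one of two regimes.

- **Regime I:** $a_0/L\to\infty$. We put $\alpha=m_0/(m_0+m_1)$.
- **Regime II:** $a_0=0$, or $a_0/L$ has a finite positive limit. We put $\alpha=0$.

In both regimes $a_1\sim m_1$. Set

$$A=\frac{\vartheta m_0m_1}{m_0+m_1},\qquad T=\lfloor A/\bar\lambda\rfloor,\qquad D=\frac{nK}{T}.$$

Then $T\asymp m_0=O(\sqrt n)$. By (15), $D\le(1+2\varepsilon)\vartheta(m_0+m_1)$ for large $n$. In Regime I it follows that

$$A+\alpha^2D\le(1+2\varepsilon)\vartheta m_0,\qquad A+(1-\alpha)^2D\le(1+2\varepsilon)\vartheta m_1. \tag{18}$$

We use the schedule of Lemma C.1.

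**Step 1: the law $R$.** In Regime I, let $t_1=T$. In Regime II, let $t_1\ge0$ be the least time with $\int_{t_1}^T\lambda\,dt\le\vartheta L$. Since $\int_0^T\lambda\,dt\le A\le\vartheta m_0$, in Regime II we have $\int_0^{t_1}\lambda\,dt\le\vartheta a_0$, and $t_1=0$ if $a_0=0$.

Let $\tilde H=(H^2+\eta^2I)^{1/2}$, with $\eta=\varepsilon\bar\lambda/d$. Under $R$, draw $X_0\sim\pi_0$ and write $X=\bar x+Y$, with $Y_0$ the shortest lift. For a Brownian motion $W$, let

$$dY=-\tilde HY\,dt+\sqrt{2/n}\,dW\qquad\text{on }[0,t_1].$$

After $t_1$, let $X$ follow (5). In particular, $R=P$ if $a_0=0$.

**Step 2: the density with respect to $P$.** By (16), the drift under $R$ on $[0,t_1]$ exceeds that of (5) by

$$u_t=2\alpha\gamma'/T-(\tilde H-H)Y+O\big(|Y|/T+|Y|^2\big). \tag{19}$$

Girsanov's theorem gives $R\ll P$ and

$$\log\frac{dR}{dP}=\sqrt{\tfrac n2}\int_0^{t_1}u\cdot dW+\frac n4\int_0^{t_1}|u|^2dt.$$

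On $[0,t_1]$, the process $\sqrt nY$ is a centered Gaussian process plus a term bounded by $e^{-\eta t}\sqrt n|Y_0|$. By Laplace's method, $\sqrt nY_0$ has bounded moments.

The Gaussian part has exponentially decaying correlations. Its covariance solves $\dot\Sigma=2I-\tilde H\Sigma-\Sigma\tilde H$, so $\Sigma=\tilde H^{-1}+O(e^{-\eta t}+1/T)$. Computing means and variances gives, for bounded deterministic $\phi$,

$$\int_0^{t_1}\phi\cdot Y\,dt=O_R\big(\sqrt{T/n}\big), \tag{20}$$

$$\frac n4\int_0^{t_1}|(\tilde H-H)Y|^2dt=\frac14\int_0^{t_1}\operatorname{tr}\big((\tilde H-H)^2\tilde H^{-1}\big)dt+O_R(\sqrt T).$$

Let $y$ be an eigenvalue of $H$, and put $\tilde y=\sqrt{y^2+\eta^2}$. Then

$$\frac{(\tilde y-y)^2}{4\tilde y}\le\frac{\tilde y-y}{2}\le(-y)_++\frac\eta2.$$

So the deterministic term above is at most $\int_0^{t_1}\lambda\,dt+\varepsilon A$.

The first term of (19) contributes at most $\alpha^2D$ to $\frac n4\int|u|^2$. By (20), its cross term with the second is $O_R(\alpha\sqrt D)=O_R(\sqrt{m_0})$. The remainder in (19) satisfies $n\int|\cdot|^2dt=O_R(1/T+T/n)=o_R(1)$. The stochastic integral has quadratic variation $O_R(m_0)$. Hence

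$$\log\frac{dR}{dP}\le\alpha^2D+\int_0^{t_1}\lambda\,dt+\varepsilon A+o_R(m_0). \tag{21}$$

For small $\varepsilon$, the right side is less than $a_0$ with probability tending to one. In Regime I this follows from (18). In Regime II with $a_0>0$ it follows from $\int_0^{t_1}\lambda\,dt\le\vartheta a_0$ and $A=O(a_0)$. If $a_0=0$, the density equals one.

**Step 3: the density with respect to $Q$.** By the chain rule and Lemma C.1,

$$\begin{aligned}\mathcal W(\bar x)&=V_1(\bar x_T)-V_0(x_0)-\int_0^T\nabla V_{\beta_t}(\bar x)\cdot\dot{\bar x}\,dt\\&=V_1(x_1)-V_0(x_0)+(1-2\alpha)K/T+O(T^{-2}).\end{aligned}$$

Laplace's method gives $\log(Z_1/Z_0)=-n(V_1(x_1)-V_0(x_0))+O(1)$. We claim that

$$n\big(\mathcal W(X)-\mathcal W(\bar x)\big)=o_R(D). \tag{22}$$

In Regime I, expand $\partial_\beta V$ to first order in $Y$. By $\dot\beta=O(1/T)$ and (20), the left side of (22) is $O_R(\sqrt{n/T}+1)$, which proves the claim.

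In Regime II we have $T=O(\log n)$. After $t_1$, and as long as $|Y|\le1/T$, Itô's formula gives

$$d|Y|^2\le\big(2(\lambda+C/T)|Y|^2+2d/n\big)dt+d(\text{martingale}).$$

Stop the process when $|Y|\ge1/T$. By Gronwall's inequality, its second moment is at most $C(T/n)e^{2\vartheta L}=CTn^{\vartheta-1}$. So it is stopped with probability $o(1)$, and $T^{-1}\int_0^T|Y|dt=O_R(n^{-c})$. The left side of (22) is then $O_R(n^{1-c})$, while $D\asymp n/\log n$. This proves the claim.

By (10), we now have $\log(dP/dQ)=(1-2\alpha)D+o_R(m_1)$. Adding (21) gives

$$\log\frac{dR}{dQ}\le(1-\alpha)^2D+(1+\varepsilon)A+o_R(m_1).$$

For small $\varepsilon$, this is less than $a_1$ with probability tending to one. In Regime I we use (18), and in Regime II we use $m_0=o(m_1)$. ∎

### C.3 Proof of Theorem 2(ii)

Let $Y=X-\gamma(t/n)$. Under $P$,

$$dY=-HY\,dt-\gamma'\,dt/n+O(|Y|^2)\,dt+\sqrt{2/n}\,dB.$$

Until $Y$ leaves a small fixed ball, $|Y|^p$ has drift at most $-c|Y|^p+Cn^{-p/2}$ for $p=2,4$. The case $p=4$ shows that $Y$ leaves this ball before time $n$ with probability $O(1/n)$. The case $p=2$ then gives $\int_0^n|Y|^2dt=O_P(1)$.

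We have $\mathcal W(\gamma)=V_1(x_1)-V_0(x_0)$ and $b'f=-H\gamma'$. So (10) gives

$$\log\frac{dP}{dQ}=-\int_0^n\gamma'\cdot HY\,dt+O_P(1)=\int_0^n\gamma'\cdot dY-\sqrt{\tfrac2n}\int_0^n\gamma'\cdot dB+O_P(1).$$

Integration by parts shows that this is $O_P(1)$. By symmetry it is also $O_Q(1)$. Apply Lemma A.1(ii) with $R=Q$, $a_0=\frac12\log N$ and $a_1=0$. ∎

## D Remaining Proofs

*Proof of Cor. 1.* The inner minimum equals $-\log\int dP^{1-\alpha}dQ^\alpha$.

For the upper bound, fix $\theta>1$ and apply Prop. C.2 with

$$a_0=\theta\ell\sqrt{n\alpha/(1-\alpha)},\qquad a_1=\theta\ell\sqrt{n(1-\alpha)/\alpha}.$$

On the event in that proposition, $dP^{1-\alpha}dQ^\alpha\ge e^{-2\theta\ell\sqrt{n\alpha(1-\alpha)}}\,dR$.

For the lower bound, fix $\theta<1$. The set where $|\log(dP/dQ)|>C\sqrt n$ contributes at most $2e^{-C\min(\alpha,1-\alpha)\sqrt n}$, which is negligible for large $C$.

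On each remaining set $\{j\le\log(dP/dQ)<j+1\}$, choose $a_0,a_1>0$ with $a_1-a_0=j$ and $a_0a_1=\theta^2\ell^2n$. There,

$$dP^{1-\alpha}dQ^\alpha\le e^{1-(1-\alpha)a_0-\alpha a_1}\,d\mu\le e^{1-2\theta\ell\sqrt{n\alpha(1-\alpha)}}\,d\mu.$$

Prop. B.4 holds for arbitrary sequences, so $\|\mu\|\to0$ uniformly over these $O(\sqrt n)$ values of $j$ and over schedules. Sum over $j$ and let $\theta\to1$. ∎

*Proof of Prop. 1.* By (8), the map $(\beta,x)\mapsto(w,x)$ is a diffeomorphism which carries the critical pairs of (4) onto those of the geometric path. This gives the invariance of $\Gamma$ and of the rank condition.

Differentiating (8) gives (9). Every eigenvalue of $H_\kappa$ is nondecreasing in $\kappa$, so $\ell(\kappa)$ is nonincreasing. The parameter $b_\kappa$ of the new branch satisfies $\operatorname{logit}b_\kappa=\operatorname{logit}b-\kappa\,U\circ\gamma$. By (7) and continuity, $H_\kappa$ is positive definite throughout exactly when $b_\kappa'>0$ throughout. This is the stated inequality.

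Finally, let $q$ be arbitrary. The vector $g_t$ is still a convex combination of $\nabla V_0(X_t)$ and $\nabla V_1(X_t)$. Outside a set of $\mu$-measure at most $CTe^{\max(a_0,a_1)-cn}$, the endpoints are within $\delta$ of $x_0$ and $x_1$, and both $B$ and $\bar B$ oscillate by at most $\delta\sqrt n$ on each window.

Taking their sum and difference shows that $X$ oscillates by $O(\delta)$ on each window and that $\int_j^{j+1}g=O(\delta)$. Some convex combination of the two gradients at $X_j$ is therefore $O(\delta)$, so $X_j$ is close to $\Gamma$. For separated endpoints and small $\delta$, this is impossible. Lemma A.1(i) completes the proof. ∎

*Proof of Prop. 2.* Write $\mathcal U=\log(\tilde\pi_0/\tilde\pi_1)$. Then $\tilde\pi^{(q)}_\beta=\tilde\pi_0e^{-\phi_\beta(\mathcal U)}$, where

$$\phi_\beta(y)=\frac{1}{q-1}\log\big(1-\beta+\beta e^{(q-1)y}\big),\qquad0\le\phi_\beta'\le1,\qquad|\phi_\beta''|\le\frac{|q-1|}{4}.$$

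Let $k=\lceil|q-1|^{-1/2}\rceil$. The *record* of a trajectory is the sequence $y_j=k\lfloor\mathcal U(X_{jk})/k\rfloor$. Consecutive entries differ by $0$ or $\pm k$, so there are at most $(n+2)3^{T/k}$ records. Given a record, use the geometric parameter $\phi'_{\beta_t}(y_j)$ at the steps $jk<t\le(j+1)k$.

Along a trajectory with this record, all relevant values of $\mathcal U$ in block $j$ lie within $2k$ of $y_j$. The log-odds of acceptance under the two schedules therefore differ by at most $k|q-1|/2\le|q-1|^{1/2}$. Under Barker's rule, the logarithms of the acceptance and rejection probabilities differ by no more than this. So both $P$ and $Q$ change by a factor of at most $e^{T|q-1|^{1/2}}$ on such trajectories.

Take $a_0=\log N$ and $a_1=E$. By Lemma A.1(i), $\|\mu\|\ge\frac12$ for the $q$-path. Choosing the heaviest record gives a geometric schedule with $\|\mu\|\ge e^{-\Delta_0}$, where $\Delta_0=O(T|q-1|^{1/2}+\log n)$.

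For this schedule, the law $R=\mu/\|\mu\|$ satisfies $dR/dP\le Ne^{\Delta_0}$ and $dR/dQ\le e^{E+\Delta_0}$. With $\lceil8Ne^{\Delta_0}\rceil$ chains, Lemma A.1(ii) and Chebyshev's inequality give $\Pr[\hat r\ge\frac12e^{-E-\Delta_0}]\ge\frac12$. ∎
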